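# Robust Optimality Conditions for Tangentially Convex Problems with a Sharp Bound on the Number of Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust optimization problems in $\mathbb R^n$ with compact, finite-dimensional uncertainty sets. The data are upper semicontinuous, uniformly locally Lipschitz and tangentially convex in the decision variable, and their increments are continuous in the uncertain parameter. These assumptions are weaker than those of Mashkoorzadeh, Movahedian and Nobakhtian, whose Danskin formula and multiplier rule we show to be false as stated. We prove a Fritz John rule that holds at every robust local minimizer. It uses limits of tangential subgradients taken at a common nearby point, and the passage to the limit cannot be avoided. If the worst-case sets of a function near the minimizer have no reduced cohomology in degrees below $p$, then $\lceil (n+1)/(p+1)\rceil$ scenarios suffice for that function, and this number is sharp. In particular, when these sets are contractible, one scenario suffices and no convex hull over scenarios is taken. Under an additional uniformity condition and a constraint qualification, we obtain necessary and sufficient conditions for B-stationarity at the point itself. The main tool is a deformation theorem for Lipschitz tangentially convex functions that needs no continuity of the subdifferential.

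**Keywords** Robust optimization · Tangential subdifferential · Max function · Optimality condition · Deformation theorem

**Mathematics Subject Classification** 90C26 · 90C30 · 49J52 · 58E05

## 1 Introduction

The data of an optimization model are seldom known exactly. The robust approach asks a decision to be feasible in every scenario of an uncertainty set, and judges it by its worst cost [2]. Optimality conditions for such problems rest on the calculus of the max function $\psi(x)=\max_{v\in V}g(x,v)$.

Danskin's theorem [8] expresses the directional derivative of $\psi$ through the worst-case scenarios. Its standard nonconvex extensions assume joint semicontinuity of the derivative, or differentiability that is uniform in $v$ (see, e.g., [3,12,17,21]). Without such assumptions there are upper estimates for the subdifferentials of $\psi$, due to Clarke [6, Sect. 2.8], Mordukhovich and Nghia [18] and Pérez-Aros [20]. For general families these estimates combine subgradients of several nearly active scenarios. A convex hull also appears in the robust conditions of Chuong [5]. Lee and Son [13] need only one scenario per constraint, but they assume convex uncertainty sets, concavity in $v$, Clarke regularity in $x$ and joint upper semicontinuity of the subdifferential.

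Mashkoorzadeh, Movahedian and Nobakhtian [15] proposed a theory for tangentially convex data that needs neither concavity nor joint semicontinuity of the derivative. Example 1 below satisfies all their assumptions and contradicts their Theorems 1, 2 and 3(iii),(iv). The first of these theorems is also used in [14]. Related failures of envelope theorems were found earlier by Oyama and Takenawa [19].

In this paper we prove a multiplier rule that is valid under the assumptions of [15], and in fact under weaker ones, and we determine how many scenarios it needs. Let $V(x)$ be the set of worst cases at $x$. If $V(x)$ is contractible for all $x$ near $\bar x$, our main result (Theorem 2) bounds the limiting subdifferential by

$$
\partial\psi(\bar x)\subseteq\big\{\lim\xi^\nu \mid \xi^\nu\in\partial_T^xg(x^\nu,v^\nu),\ v^\nu\in V(y^\nu),\ x^\nu\to\bar x,\ y^\nu\to\bar x\big\}. \tag{1}
$$

No convex hull appears. The hypothesis covers unique worst cases in an arbitrary compact set $V\subseteq\mathbb R^q$, as well as quasiconcave dependence on a convex set $V$. More generally, $\lceil (n+1)/(p+1)\rceil$ scenarios suffice when the sets $V(x)$ are acyclic below degree $p$. The case $p=0$ places no condition on $V(x)$ and is close to [18,20]. The new content lies in $p\ge1$.

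The count is sharp (Example 3). Inclusion (1) can reject a point that passes the tests based on convex combinations (Example 4). It is also specific to tangential convexity, since it fails for general Lipschitz data even under concavity in $v$ (Example 2).

The proof rests on a deformation theorem. The usual nonsmooth deformation theorems require a lower bound for the Clarke subgradients [4] or for the weak slope [7]. Ours requires a bound only for the tangential subgradients, and we are not aware of an earlier result of this kind. Its proof borrows the extension over skeleta from selection theory [16], and a continuity argument modeled on the noncharacteristic deformation lemma [11, Proposition 2.7.2]. We then apply a fixed point argument of Eilenberg–Montgomery type [10]. The use of topology to shorten convex combinations is familiar in convex geometry [1,9].

Section 2 collects the tools we need. Section 3 contains the deformation theorem and the calculus of the max function. Constraint qualifications are treated in Sect. 4, optimality conditions in Sect. 5 and multiobjective problems in Sect. 6.

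## 2 Preliminaries

We write $B(x,r)$ and $\bar B(x,r)$ for the open and closed Euclidean balls, and $T(x;S)$ for the contingent cone. For a locally Lipschitz function $u$, the Fréchet subdifferential $\hat\partial u(x)$ consists of all $\xi$ with
$$u(x+h)\ge u(x)+\langle\xi,h\rangle-o(\|h\|).$$
The limiting subdifferential $\partial u(x)$ consists of all limits of $\xi^\nu\in\hat\partial u(x^\nu)$ with $x^\nu\to x$.

**Definition 1** ([21]) A function $u$ is *tangentially convex* at $x$ if its directional derivative $u'(x;d)$ exists and is finite for all $d$, and is convex in $d$. Its *tangential subdifferential* is
$$\partial_Tu(x):=\{\xi\mid\langle\xi,d\rangle\le u'(x;d)\ \ \forall d\in\mathbb R^n\}.$$

This set is nonempty, compact and convex, with support function $u'(x;\cdot)$. Hence $\partial_T$ commutes with nonnegative linear combinations. If $u$ is also Lipschitz near $x$, then

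$$u(x+h)=u(x)+u'(x;h)+o(\|h\|), \tag{2}$$

so $\partial_Tu(x)=\hat\partial u(x)$. We put
$$s_u(x):=\operatorname{dist}(0,\partial_Tu(x)).$$
If $s_u(x)>0$, then $u'(x;d)<0$ for some $d$. If $\varphi$ is convex and $\theta$-Lipschitz, then $s_{u+\varphi}\ge s_u-\theta$.

**Definition 2** Let $p\ge0$ be an integer. A nonempty compact metric space $X$ is *acyclic below $p$* if its reduced rational Čech cohomology $\tilde H^i(X)$ vanishes for $0\le i<p$.

For $p=0$ this is no restriction, and for $p=1$ it means that $X$ is connected. A contractible space is acyclic below every $p$. We use two standard facts.

**(T1)** (Vietoris–Begle [22, Theorem 6.9.15].) A continuous surjection of compact metric spaces whose fibers are acyclic below $p$ induces isomorphisms in cohomology in degrees below $p$.

**(T2)** (Künneth formula.) If $X$ and $Y$ are acyclic below $p$ and $p'$, then $X\times Y$ is acyclic below $\min\{p,p'\}$, and the join $X*Y$ is acyclic below $p+p'+1$.

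For compact $X\subseteq\mathbb R^q$ we realize the $k$-fold join as

$$X^{*k}:=\Big\{(\alpha_1,\alpha_1v_1,\dots,\alpha_k,\alpha_kv_k)\ \Big|\ v_i\in X,\ \alpha_i\ge0,\ \sum_i\alpha_i=1\Big\}.$$

If $X$ is acyclic below $p$, then $X^{*k}$ is acyclic below $k(p+1)-1$.

The following is a known variant of the theorem in [10]. We include the short proof.

**Lemma 1** *Let $D\subseteq\mathbb R^n$ be a closed ball. Let $F:D\rightrightarrows\mathbb R^N$ have compact graph and values that are acyclic below $n$. For every continuous $h:F(D)\to D$ there are $x\in D$ and $z\in F(x)$ with $h(z)=x$.*

*Proof* Let $X$ be the graph of $F$ and $\pi:X\to D$ the projection. Suppose that the claim fails. Sending $(x,z)$ to the point where the ray from $h(z)$ through $x$ leaves $D$ defines a continuous map $X\to\operatorname{bd}D$. It agrees with $\pi$ on $\pi^{-1}(\operatorname{bd}D)$. Therefore
$$\pi^*:\tilde H^{n-1}(\operatorname{bd}D)\to\tilde H^{n-1}(\pi^{-1}(\operatorname{bd}D))$$
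factors through $\tilde H^{n-1}(X)$. By (T1), this map is an isomorphism and $\tilde H^{n-1}(X)=0$. This contradicts $\tilde H^{n-1}(\operatorname{bd}D)\ne0$. □

## 3 Max function

Let $V\subseteq\mathbb R^q$ be nonempty and compact, and let $g:\mathbb R^n\times V\to\mathbb R$. Our standing assumptions are as follows.

- $(A_1)$ $g$ is upper semicontinuous (u.s.c.).
- $(A_2)$ $g(\cdot,v)$ is locally Lipschitz, with neighborhoods and constants independent of $v$.
- $(A_3)$ $g(\cdot,v)$ is tangentially convex at every point, for every $v$.
- $(A_4')$ $v\mapsto g(x,v)-g(y,v)$ is continuous for all $x,y$.

We denote the directional derivative and tangential subdifferential of $g(\cdot,v)$ by $g_x'(x,v;d)$ and $\partial_T^xg(x,v)$.

The first three assumptions are those of [15]. The fourth assumption there, $(A_4)$, is that $v\mapsto g_x'(x,v;d)$ is u.s.c. for all $x$ and $d$. Condition $(A_4')$ holds for every continuous $g$, and it also follows from $(A_4)$.

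**Lemma 2** *Conditions $(A_2)$–$(A_4)$ imply $(A_4')$.*

*Proof* We have
$$g(x,v)-g(y,v)=\int_0^1g_x'(y+t(x-y),v;x-y)\,dt,$$
with an integrand bounded uniformly in $v$. By $(A_4)$ and Fatou's lemma, the left side is u.s.c. in $v$. Exchanging $x$ and $y$ gives lower semicontinuity. □

The first example shows that subgradients at the point itself do not suffice.

**Example 1** Let $V=[0,1]$, $x\in\mathbb R^2$, and

$$g(x,v)=x_1+\frac{2vx_2^2}{v^2+x_2^2}\quad(v>0),\qquad g(x,0)=x_1.$$

The function $g$ is continuous, and each $g(\cdot,v)$ is smooth. For $v>0$,
$$\nabla_xg(x,v)=\Big(1,\ \frac{4v^3x_2}{(v^2+x_2^2)^2}\Big),$$
and $\nabla_xg(x,0)=(1,0)$. The gradient is bounded, and it is continuous in $v$ for each fixed $x$. Thus $(A_1)$–$(A_4)$ hold.

For $|x_2|\le1$ the max function is $\psi(x)=x_1+|x_2|$. The worst-case set is $\{|x_2|\}$ if $x_2\ne0$, and $V$ if $x_2=0$. Hence $\partial_T\psi(0)=\{1\}\times[-1,1]$, although $\nabla_xg(0,v)=(1,0)$ for every $v$. This contradicts [15, Theorems 1 and 2].

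The origin also minimizes $-2x_1+x_2$ locally on $\{\psi\le0\}$, and the Abadie and Cottle qualifications of [15] hold there. Yet $(-2,1)+\lambda(1,0)$ never vanishes, which contradicts [15, Theorem 3(iii),(iv)]. The gap is in the proof of [15, Theorem 1], where a diagonal limit of a bounded double sequence is identified with an iterated limit.

We now prove the deformation theorem.

**Theorem 1** *Let $L,\sigma,\delta>0$, $C:=2+2L/\sigma$ and $\Omega:=B(x,C\delta)$. Let $u$ be $L$-Lipschitz and tangentially convex on $\Omega$, with $s_u\ge2\sigma$ there. Let $K$ be a finite simplicial complex, $K_0$ a possibly empty subcomplex, and $\gamma:K\to B(x,\delta)$ a continuous map. Suppose that*

$$u(x)-L\delta\le c\le b,\qquad u\circ\gamma<b\ \text{ on }K,\qquad u\circ\gamma<c\ \text{ on }K_0.$$

*Then $\gamma$ is homotopic, relative to $K_0$ and within $\{y\in\Omega\mid u(y)<b\}$, to a map $\gamma'$ with $u\circ\gamma'<c$ on $K$.*

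*Proof* We use induction on $\ell=\dim K$, for all choices of the other data at once. Assume the theorem in dimensions below $\ell$. For $\ell=0$ nothing is assumed.

*Step 1: a local extension property.* Let $f$ be Lipschitz and tangentially convex near $y$, with $s_f$ bounded away from zero there. Put $A=\{f<f(y)\}$. We claim that for every $\varepsilon>0$ there is $\rho>0$ with the following property.

(E) *For $0\le i\le\ell$, every continuous map from the boundary of an $i$-simplex into $A\cap B(y,\rho)$ extends continuously over the simplex, with values in $A\cap B(y,\varepsilon)$.*

For $i=0$ this says that $A\cap B(y,\varepsilon)\neq\emptyset$, which holds because $f$ has a descent direction at $y$.

Let $i\ge1$, and let $L',C'$ be the constants of the theorem for $f$ on a fixed ball around $y$. Choose $\rho$ so small that $B(y,C'\rho)$ lies in that ball and in $B(y,\varepsilon)$. By (2), we may also require

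$$|f(w)-f(y)-f'(y;w-y)|\le L'\rho/2\qquad\text{for } w\in B(y,C'\rho). \tag{3}$$

The boundary of the simplex has dimension below $\ell$. By the induction hypothesis, the given map is homotopic within $A\cap B(y,C'\rho)$ to a map into $\{f<f(y)-L'\rho\}$. By (3), the new map takes values in

$$\{w\in B(y,C'\rho)\mid f'(y;w-y)<-L'\rho/2\}.$$

This set is convex by tangential convexity, and it lies in $A$ by (3). So the given map is null-homotopic in $A\cap B(y,\varepsilon)$, which proves (E).

*Step 2: a decreasing family of sets.* We may replace $b$ by $\min\{b,u(x)+L\delta\}$. If then $b\le c$, there is nothing to prove, so assume $c<b$. Put

$$W=\{y\in\Omega\mid u(y)<b\},\qquad a=b+\sigma\delta,\qquad \tau=\delta+(b-c)/\sigma.$$

Note that $\delta<\tau\le(C-1)\delta$. For $t\in[\delta,\tau]$ define

$$f_t(y)=u(y)+\sigma\max\{t,\|y-x\|\},\qquad A_t=\{y\in\Omega\mid f_t(y)<a\}.$$

Each $f_t$ is Lipschitz and tangentially convex, with $s_{f_t}\ge\sigma$. The sets $A_t$ decrease with $t$, and

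$$\gamma(K)\subseteq A_\delta\subseteq W,\qquad \gamma(K_0)\subseteq A_\tau\subseteq\{u<c\}.$$

Let $I$ be the set of $t\in[\delta,\tau]$ for which $\gamma$ is homotopic in $W$, relative to $K_0$, to a map into $A_t$. Then $I$ is an interval containing $\delta$. It is relatively open in $[\delta,\tau]$, because $K$ is compact. Hence $t:=\sup I>\delta$. It suffices to prove that $t\in I$, since this forces $t=\tau$.

*Step 3: reaching the supremum.* The set
$$\Sigma=\{y\in\bar B(x,t)\mid f_t(y)=a\}$$
is compact. It lies in $W$, since $u=b-\sigma(t-\delta)$ on $\Sigma$. Step 1 applies to $f_t$ and $A_t$ at every $y\in\Sigma$.

For a given $\varepsilon$, the radius $\rho$ can be chosen independently of $y\in\Sigma$. Indeed, take radii $\rho_y\le\varepsilon$ that work for $\varepsilon/2$, cover $\Sigma$ by finitely many balls $B(y,\rho_y/2)$, and use the smallest of the radii $\rho_y/2$.

Choose $\varepsilon_\ell>0$ such that $B(y,\varepsilon_\ell)\subseteq W$ for all $y\in\Sigma$. Then choose positive numbers $\varepsilon_{\ell-1},\dots,\varepsilon_{-1}$ in turn, so that $5\varepsilon_{i-1}\le\varepsilon_i$ and (E) holds on $\Sigma$ with $\varepsilon=\varepsilon_i$ and $\rho=5\varepsilon_{i-1}$.

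For $\delta\le s<t$ we have

$$A_s\setminus A_t\subseteq\{y\in\bar B(x,t)\mid a\le f_t(y)\le a+\sigma(t-s)\}.$$

The compact sets on the right decrease to $\Sigma$ as $s\uparrow t$. So we may fix $s<t$ such that every point of $A_s\setminus A_t$ is at distance less than $\varepsilon_{-1}$ from $\Sigma$. Let $\beta:K\to A_s$ be a map witnessing $s\in I$. Subdivide $K$ so that the $\beta$-image of every simplex has diameter less than $\varepsilon_{-1}$.

Call a closed simplex *good* if $\beta$ maps it into $A_t$, and *bad* otherwise. The good simplices form a subcomplex containing $K_0$. For each bad simplex $Q$, choose $y_Q\in\Sigma$ with $\beta(Q)\subseteq B(y_Q,2\varepsilon_{-1})$.

Set $\beta'=\beta$ on the good simplices. We extend $\beta'$ over the bad ones in order of increasing dimension, so that

$$\beta'(Q)\subseteq A_t\cap B(y_Q,\varepsilon_{\dim Q}).$$

Let $Q$ be bad, of dimension $i$, and let $Q'$ be a proper face. If $Q'$ is good, then $\beta'(Q')\subseteq B(y_Q,2\varepsilon_{-1})$. If $Q'$ is bad, then $\|y_Q-y_{Q'}\|<4\varepsilon_{-1}$. In both cases $\beta'(Q')\subseteq A_t\cap B(y_Q,5\varepsilon_{i-1})$, so (E) gives the extension over $Q$.

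The straight-line homotopy from $\beta$ to $\beta'$ is stationary on the good simplices. On a bad simplex $Q$ it stays in $B(y_Q,\varepsilon_\ell)\subseteq W$. Hence $t\in I$. □

The constant $C$ depends only on $L/\sigma$, and not on the rate of convergence in (2). This allows us to select descent points continuously in a parameter.

**Proposition 1** *Let $Z\subseteq\mathbb R^N$ be compact, and let $G:\bar B(\bar x,r)\times Z\to\mathbb R$ be continuous with $G(\bar x,\cdot)=0$. Suppose that each $G(\cdot,z)$ is $L$-Lipschitz and tangentially convex on $B(\bar x,r)$, with $s_{G(\cdot,z)}\ge2\sigma>0$ there. Then there is a continuous map $h:Z\to B(\bar x,r)$ with $G(h(z),z)<0$ for all $z\in Z$.*

*Proof* With $C$ as in Theorem 1, put
$$\delta=r/C^{N+1},\qquad e=L\delta/(N+1),\qquad c_i=-L\delta+ie.$$
Choose $\omega>0$ such that $|G(x,z)-G(x,z')|<e$ for all $x$ whenever $\|z-z'\|\le2\omega$.

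Triangulate a cube containing $Z$ with mesh less than $\omega$. Let $K$ consist of the simplices that meet $Z$, together with their faces. For each simplex $Q$ of $K$, choose $z_Q\in Z$ within distance $\omega$ of every point of $Q$.

We define $h$ on $K$ in order of increasing dimension, so that for each $i$-simplex $Q$,

$$h(Q)\subseteq B(\bar x,C^{i+1}\delta),\qquad G(h(w),z_Q)<c_i\quad(w\in Q).$$

Suppose that $h$ is defined on the proper faces $Q'$ of $Q$. Since $\|z_Q-z_{Q'}\|\le2\omega$, it maps the boundary of $Q$ into
$$B(\bar x,C^i\delta)\cap\{G(\cdot,z_Q)<c_i\}.$$
Extend it to a continuous map $Q\to B(\bar x,C^i\delta)$. Theorem 1, with $u=G(\cdot,z_Q)$, radius $C^i\delta$, $c=c_i$ and $b$ large, turns this extension into the required one without changing it on the boundary.

Finally, for $z\in Z\cap Q$ we get $G(h(z),z)<c_N+e=0$. □

With the later sections in view, we treat a finite family of max functions at once. Let $g_j:\mathbb R^n\times V_j\to\mathbb R$, $j\in J$, satisfy the standing assumptions, and put

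$$\psi_j(x)=\max_{v\in V_j}g_j(x,v),\qquad V_j(x)=\{v\in V_j\mid g_j(x,v)=\psi_j(x)\},$$

$$\psi(x)=\max_{j\in J}\psi_j(x),\qquad J(x)=\{j\in J\mid\psi_j(x)=\psi(x)\}.$$

The functions $\psi_j$ and $\psi$ are locally Lipschitz, and the maps $V_j(\cdot)$ and $J(\cdot)$ have closed graphs. Given $\bar x$, fix integers $p_j\ge0$ and $k_j$ such that

$$V_j(x)\text{ is acyclic below }p_j\text{ for all }x\text{ near }\bar x,\qquad k_j=\Big\lceil\frac{n+1}{p_j+1}\Big\rceil. \tag{4}$$

The choice $p_j=0$ is always allowed. For $k=(k_j)$, let $M_k(x,y)$ be the set of all vectors

$$\sum_{j\in J(y)}\sum_{i=1}^{k_j}\lambda_{ji}\xi_{ji},\qquad\text{where}\quad \lambda_{ji}\ge0,\quad\sum\lambda_{ji}=1,\quad v_{ji}\in V_j(y),\quad \xi_{ji}\in\partial_T^xg_j(x,v_{ji}).$$

Thus all scenarios are exact worst cases at one point $y$, and all subgradients are taken at one point $x$. Define

$$\Lambda_k(\bar x):=\{\lim\zeta^\nu\mid\zeta^\nu\in M_k(x^\nu,y^\nu),\ x^\nu\to\bar x,\ y^\nu\to\bar x\}.$$

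By $(A_2)$ and a diagonal argument, $\Lambda_k$ is locally bounded and has closed graph. The following is our main result.

**Theorem 2** *Assume $(A_1)$–$(A_3)$, $(A_4')$ and (4).*

(i) *If $\varphi$ is convex and $\theta$-Lipschitz, and $\bar x$ is a local minimizer of $\psi+\varphi$, then $\operatorname{dist}(0,\Lambda_k(\bar x))\le\theta$.*

(ii) *We have*
$$\operatorname{co}M_k(\bar x,\bar x)\subseteq\hat\partial\psi(\bar x)\subseteq\partial\psi(\bar x)\subseteq\Lambda_k(\bar x).$$

*In particular, (1) holds for a single function whose worst-case sets near $\bar x$ are contractible.*

*Proof* (i) Adding $\varphi$ to every $g_j$ preserves the assumptions and the sets $V_j(y)$ and $J(y)$. The new set $M_k(x,y)$ lies within distance $\theta$ of the old one. So we may assume that $\varphi=0$ and $\theta=0$.

Let $D=\bar B(\bar x,r)$ be so small that (4) holds on $D$ and $\psi\ge\psi(\bar x)$ there. For $y\in D$, let $\Delta(y)$ be the simplex of probability vectors $\mu\in\mathbb R^J$ supported in $J(y)$. Put

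$$F(y)=\Delta(y)\times\prod_{j\in J}V_j(y)^{*k_j}.$$

The graph of $F$ is compact. Since $k_j(p_j+1)-1\ge n$, its values are acyclic below $n$ by (T2). For a point $z\in Z:=F(D)$ represented by $(\mu_j,\alpha_{ji},v_{ji})$, define

$$G(x,z)=\sum_{j,i}\mu_j\alpha_{ji}\big(g_j(x,v_{ji})-g_j(\bar x,v_{ji})\big). \tag{5}$$

By $(A_2)$ and $(A_4')$, the increments in (5) are continuous and bounded on $D\times V_j$. Hence $G$ is well defined and continuous on $D\times Z$, including where some $\alpha_{ji}$ vanishes. The functions $G(\cdot,z)$ are tangentially convex and share a Lipschitz constant on $D$. Moreover,

$$\partial_T^xG(x,z)\subseteq M_k(x,y)\quad\text{if }z\in F(y),$$

and

$$\psi(x)-\psi(\bar x)\le G(x,z)\quad\text{if }z\in F(x). \tag{6}$$

Suppose that $\operatorname{dist}(0,M_k(x,y))$ is bounded away from zero on $D\times D$. Proposition 1 gives a continuous $h:Z\to D$ with $G(h(z),z)<0$. Lemma 1 gives $x\in D$ and $z\in F(x)$ with $x=h(z)$. By (6), $\psi(x)<\psi(\bar x)$, a contradiction. Since $r$ can be taken arbitrarily small, $0\in\Lambda_k(\bar x)$.

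(ii) If $j\in J(\bar x)$ and $v\in V_j(\bar x)$, then $g_j(\cdot,v)\le\psi$, with equality at $\bar x$. So (2) and the convexity of $\hat\partial\psi(\bar x)$ give the first inclusion.

Let $\xi\in\hat\partial\psi(\bar x)$ and $\theta>0$. Then $\bar x$ is a local minimizer of $\psi-\langle\xi,\cdot\rangle+\theta\|\cdot-\bar x\|$. Part (i), applied to the functions $g_j-\langle\xi,\cdot\rangle$, gives $\operatorname{dist}(\xi,\Lambda_k(\bar x))\le\theta$. Hence $\hat\partial\psi(\bar x)\subseteq\Lambda_k(\bar x)$. The same holds at all points near $\bar x$, and the closed graph of $\Lambda_k$ gives the last inclusion. □

If each $\partial_T^xg_j$ has closed graph at the points of $\{\bar x\}\times V_j(\bar x)$, then $\Lambda_k(\bar x)=M_k(\bar x,\bar x)$, and all sets in (ii) coincide. The limit can also be removed under the following one-sided uniformity condition of the classical type [3,21]. We state it for a single function.

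$(A_5)$ For all $\bar v\in V(\bar x)$ and $d\in\mathbb R^n$,
$$\limsup_{t\downarrow0,\ v\to\bar v}\frac{g(\bar x+td,v)-g(\bar x,v)}{t}\le g_x'(\bar x,\bar v;d).$$

**Theorem 3** *Consider a single function $g$ satisfying the assumptions of Theorem 2 and $(A_5)$. Then $\psi$ is tangentially convex at $\bar x$, and*

$$\psi'(\bar x;d)=\max_{v\in V(\bar x)}g_x'(\bar x,v;d),\qquad\partial_T\psi(\bar x)=M_k(\bar x,\bar x).$$

*Proof* The first formula follows by the classical argument. The lower Dini derivative of $\psi$ at $\bar x$ is at least $g_x'(\bar x,v;d)$ for every $v\in V(\bar x)$. Take $t_\nu\downarrow0$ realizing the upper Dini derivative, and $v_\nu\in V(\bar x+t_\nu d)$. Along a subsequence, $v_\nu\to\bar v\in V(\bar x)$. Since
$$\psi(\bar x+t_\nu d)-\psi(\bar x)\le g(\bar x+t_\nu d,v_\nu)-g(\bar x,v_\nu),$$
condition $(A_5)$ bounds the upper Dini derivative by $g_x'(\bar x,\bar v;d)$. This proves the first formula, tangential convexity, and $M_k(\bar x,\bar x)\subseteq\partial_T\psi(\bar x)$.

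Suppose that the reverse inclusion fails. After subtracting a linear function, we have $0\in\partial_T\psi(\bar x)\setminus M_k(\bar x,\bar x)$. Let $F(y)=V(y)^{*k}$, and define $G$ on $\mathbb R^n\times V^{*k}$ as in (5). By $(A_2)$ and $(A_5)$,

$$\limsup_{t\downarrow0,\ z\to\bar z,\ d\to\bar d}\frac{G(\bar x+td,z)}{t}\le G_x'(\bar x,\bar z;\bar d)\qquad(\bar z\in F(\bar x)). \tag{7}$$

For each $\bar z\in F(\bar x)$ there is a unit vector $\bar d$ with $G_x'(\bar x,\bar z;\bar d)<0$. By (7), $G_x'(\bar x,z;\bar d)$ stays below a negative constant for $z$ near $\bar z$. Compactness, a partition of unity and convexity in the direction now give $\sigma>0$ and a continuous map $d:V^{*k}\to\bar B(0,1)$ with
$$G_x'(\bar x,z;d(z))\le-2\sigma\qquad(z\in F(\bar x)).$$

By (7) and compactness again, for all small $t>0$,
$$G(\bar x+td(z),z)\le-\sigma t\qquad\text{for all }z\in F(\bar B(\bar x,t)).$$
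Apply Lemma 1 with $h(z)=\bar x+td(z)$, and then (6). We obtain $x_t\in\bar B(\bar x,t)$ with $\psi(x_t)\le\psi(\bar x)-\sigma t$. This contradicts $0\in\partial_T\psi(\bar x)=\hat\partial\psi(\bar x)$. □

The last two examples of this section show that tangential convexity is needed and that the number of scenarios is optimal.

**Example 2** Let $n=1$, $V=[-1,1]$ and $g(x,v)=-|x-v|$. This function is Lipschitz, directionally differentiable and concave in $v$. Near $0$ we have $V(x)=\{x\}$ and $\psi=0$, so $0\in\partial\psi(0)$. However, every Fréchet or limiting subgradient of $g(\cdot,v)$ equals $\pm1$. Thus (1) fails without $(A_3)$, even if limiting subgradients are used on the right.

**Example 3** Let $0\le p\le n$. Let $V$ be the $p$-skeleton of an $n$-simplex in $\mathbb R^n$ with barycenter $0$, and let $g(x,v)=\langle x,v\rangle$. Each $V(x)$ is the $p$-skeleton of a face, so it is acyclic below $p$. Conditions $(A_1)$–$(A_5)$ hold, and $0$ minimizes $\psi$.

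For any $k$, both $\Lambda_k(0)$ and $M_k(0,0)$ consist of the convex combinations of $k$ points of $V$. Such a combination has at most $k(p+1)$ nonzero barycentric coordinates. It can equal $0$ only if $k(p+1)\ge n+1$. Hence the number in (4) cannot be lowered in Theorem 2 or Theorem 3.

## 4 Constraint qualifications

Consider the robust feasible set

$$S=\{x\in\mathbb R^n\mid g_j(x,v)\le0\ \ \forall v\in V_j,\ j=1,\dots,m\}.$$

From now on, all data satisfy $(A_1)$–$(A_3)$ and $(A_4')$, and the numbers $k_j$ are chosen as in (4) at the point $\bar x\in S$. Put
$$I(\bar x)=\{j\in\{1,\dots,m\}\mid\psi_j(\bar x)=0\}.$$
We write $\psi^c$, $M_k^c$ and $\Lambda_k^c$ for the objects of Sect. 3 formed from the constraints alone. We use three qualifications.

- (LMFCQ), a limiting Mangasarian–Fromovitz condition: $I(\bar x)=\emptyset$ or $0\notin\Lambda_k^c(\bar x)$.
- (ACQ): every $d$ with $\psi_j'(\bar x;d)\le0$ for all $j\in I(\bar x)$ belongs to $T(\bar x;S)$.
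- (RCQ): some $d$ satisfies $\psi_j'(\bar x;d)<0$ for all $j\in I(\bar x)$.

The last two are taken from [15], and they presuppose that the derivatives exist. If the active $\psi_j$ are tangentially convex at $\bar x$, then (RCQ) implies (ACQ). When the worst-case sets are contractible, (LMFCQ) involves only one scenario from each constraint at a time. It still yields an error bound for the whole system.

**Proposition 2** *Let $I(\bar x)\ne\emptyset$ and $0<\theta<\operatorname{dist}(0,\Lambda_k^c(\bar x))$. Then*
$$\operatorname{dist}(x,S)\le\theta^{-1}\max\{\psi^c(x),0\}\qquad\text{for all }x\text{ near }\bar x.$$
*Consequently, (LMFCQ) implies (ACQ) whenever the active $\psi_j$ are directionally differentiable at $\bar x$.*

*Proof* On some open neighborhood $U$ of $\bar x$, condition (4) holds and $\operatorname{dist}(0,\Lambda_k^c(\cdot))>\theta$. Let $w$ minimize the coercive function $\max\{\psi^c,0\}+\theta\|\cdot-x\|$. Then
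$$\theta\|w-x\|\le\max\{\psi^c(x),0\},$$
so $w\in U$ when $x$ is close to $\bar x$. If $\psi^c(w)>0$, then $w$ is a local minimizer of $\psi^c+\theta\|\cdot-x\|$, contrary to Theorem 2(i). Thus $w\in S$, which proves the bound.

For $d$ as in (ACQ), the bound gives $\operatorname{dist}(\bar x+td,S)=o(t)$, so $d\in T(\bar x;S)$. If $I(\bar x)=\emptyset$, (ACQ) is trivial. □

The next example shows that using one scenario gives strictly more information than using convex combinations.

**Example 4** Take a smooth diffeomorphism of $\mathbb R^2$ that rotates each circle about the origin, by the angle $\pi$ near the origin and by the angle $0$ outside the unit disc. Let $H$ be its first coordinate. Then $\sigma:=\min\|\nabla H\|\in(0,1]$. With $a=(3,0)$, $\varepsilon=\sigma/4$ and $\rho=\varepsilon/6$, put

$$w(z)=3+\rho H\Big(\frac{z-a}{\rho}\Big)+\frac{2\varepsilon\|z\|^2}{1+\|z\|^2}.$$

The sum of the first two terms equals $z_1$ outside $B(a,\rho)$, and differs from $z_1$ by at most $2\rho$ inside it. It follows that $(w(z)-z_1)/\|z\|$ attains its maximum $\varepsilon$ exactly on the unit circle. Also, $\|\nabla w\|\ge\sigma/2$ everywhere.

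Let $V=[0,1]$, $g(x,v)=v\,w(x/v)$ for $v>0$, and $g(x,0)=x_1$. The function $w(z)-z_1$ is bounded. The gradient $\nabla w$ is bounded, equals $(1,0)$ at the origin and tends to $(1,0)$ at infinity. Hence $(A_1)$–$(A_4)$ hold.

We have $V(x)=\{\|x\|\}$ for $0<\|x\|<1$, and $V(0)=V$. So $k=1$ is allowed. All gradients of $g(\cdot,v)$ have norm at least $\sigma/2$, so $0\notin\Lambda_1(0)$.

On the other hand, at $x=va$ the gradient $\nabla_xg(x,v)=\nabla w(a)$ is a negative multiple of $\nabla_xg(x,0)=(1,0)$. Letting $v\downarrow0$ gives $0\in\Lambda_2(0)$.

Thus, as a constraint, $g$ satisfies (LMFCQ) at the origin, although the convexified condition fails. If $g$ is used as an objective, Theorem 2 shows that the origin is not a local minimizer. A test that accepts convex combinations of these nearby subgradients cannot show this, even if they are taken at a common point.

## 5 Optimality conditions for robust optimization problem

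We consider uncertainty in both the objective and the constraints:

$$\min\ \psi_0(x)=\max_{v\in V_0}g_0(x,v)\qquad\text{s.t.}\quad x\in S. \tag{RP}$$

An objective without uncertainty corresponds to a singleton $V_0$, and then $k_0=1$.

**Definition 3** A point $\bar x\in S$ is a *robust local minimizer* if it minimizes $\psi_0$ locally on $S$. It is *robust B-stationary* if $\psi_0'(\bar x;d)$ exists and is nonnegative for every $d\in T(\bar x;S)$.

**Theorem 4** *Let $\bar x$ be a robust local minimizer or a robust B-stationary point of (RP). Then there are sequences $x^\nu\to\bar x$ and $y^\nu\to\bar x$ and, for $j\in\{0\}\cup I(\bar x)$ and $1\le i\le k_j$, numbers $\lambda_{ji}\ge0$ with total sum $1$ and sequences*

$$V_j(y^\nu)\ni v_{ji}^\nu\to v_{ji}\in V_j(\bar x),\qquad \partial_T^xg_j(x^\nu,v_{ji}^\nu)\ni\xi_{ji}^\nu\to\xi_{ji},$$

*such that*

$$\sum_{i=1}^{k_0}\lambda_{0i}\xi_{0i}+\sum_{j\in I(\bar x)}\sum_{i=1}^{k_j}\lambda_{ji}\xi_{ji}=0. \tag{8}$$

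*If (LMFCQ) holds, then $\sum_i\lambda_{0i}>0$. One may take $k_j=1$ for every function whose worst-case sets near $\bar x$ are contractible.*

*Proof* Subtract a constant so that $\psi_0(\bar x)=0$, and let $\psi=\max_{0\le j\le m}\psi_j$. We claim that $0\in\hat\partial\psi(\bar x)$.

For a robust local minimizer this holds because $\psi\ge0=\psi(\bar x)$ near $\bar x$. Suppose that it fails at a B-stationary point. Then there are $\varepsilon>0$, $t_\nu\downarrow0$ and unit vectors $d_\nu\to d$ with $\psi(\bar x+t_\nu d_\nu)\le-\varepsilon t_\nu$. These points are feasible, so $d\in T(\bar x;S)$. The Lipschitz property gives $\psi_0'(\bar x;d)\le-\varepsilon$, a contradiction.

By Theorem 2, there are $\zeta^\nu\in M_k(x^\nu,y^\nu)$ with $\zeta^\nu\to0$ and $x^\nu,y^\nu\to\bar x$. For large $\nu$ we have $J(y^\nu)\subseteq\{0\}\cup I(\bar x)$. Add terms with zero weight for the missing indices. The weights, scenarios and subgradients are bounded, so passing to a subsequence gives (8).

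Suppose that the total weight of the objective tends to zero. Then $I(\bar x)\ne\emptyset$. Every constraint index in $J(y^\nu)$ attains the maximum $\psi^c(y^\nu)$. So deleting the objective terms and renormalizing gives elements of $M_k^c(x^\nu,y^\nu)$ that tend to $0$. This is excluded by (LMFCQ). □

**Remark 1** Return to Example 1, with the objective $-2x_1+x_2$. Choose $t\in(-1,0)$ with $4t/(1+t^2)^2=-1/2$. Then
$$(-2,1)+2\nabla_xg((0,tv),v)=0\qquad\text{for all }v\in(0,1].$$
Since $v\in V((0,v))$, letting $v\downarrow0$ gives (8) with one scenario. For $x$ near $0$ and $v\in V(x)$, the second component of $\nabla_xg(x,v)$ is $0$ or $\pm1$. So Theorem 4 would be false with either $x^\nu=\bar x$ or $x^\nu=y^\nu$.

Under $(A_5)$ we recover the equivalence asserted in [15], with the sharp number of scenarios. Let $M^j$ denote the set $M_{k_j}(\bar x,\bar x)$ formed from $g_j$ alone. Put $Q=\sum_{j\in I(\bar x)}\mathbb R_+M^j$, where an empty sum is $\{0\}$.

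**Theorem 5** *Suppose that $g_0$ and the active constraints satisfy $(A_5)$ at $\bar x$, and that (ACQ) holds. Then $\bar x$ is robust B-stationary if and only if*
$$0\in M^0+\operatorname{cl}Q.$$
*Under (RCQ) the closure can be omitted. If (RCQ) holds and the worst-case sets near $\bar x$ are contractible, the condition reads*

$$0\in\partial_T^xg_0(\bar x,v_0)+\sum_{j\in I(\bar x)}\lambda_j\partial_T^xg_j(\bar x,v_j)\qquad\text{for some }v_j\in V_j(\bar x),\ \lambda_j\ge0.$$

*Proof* By Theorem 3, $M^j=\partial_T\psi_j(\bar x)$ is compact and convex. So $Q$ is a convex cone, with polar
$$Q^\circ=\{d\mid\psi_j'(\bar x;d)\le0\ \ \forall j\in I(\bar x)\}.$$
By (2), $T(\bar x;S)\subseteq Q^\circ$, and (ACQ) gives equality. Thus B-stationarity means that $\max_{\xi\in M^0}\langle\xi,d\rangle\ge0$ for all $d\in Q^\circ$. By separation, this is equivalent to $0\in M^0+\operatorname{cl}Q$.

Under (RCQ), the cone $Q$ is generated by the compact convex set $\operatorname{co}\bigcup_{j\in I(\bar x)}M^j$, which does not contain $0$. Hence $Q$ is closed. The last assertion is the case $k_j=1$. □

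The last condition is that of [15, Corollary 2(ii)], where convex uncertainty sets and concavity in the parameter are required.

## 6 Application to multiobjective problems

Let $J_0$ be a nonempty finite index set disjoint from $\{1,\dots,m\}$. Consider the minimization over $S$ of the worst-case objectives $\psi_j$, $j\in J_0$, under the same standing assumptions. A point $\bar x\in S$ is a *local weakly robust efficient solution* if no nearby $x\in S$ satisfies $\psi_j(x)<\psi_j(\bar x)$ for all $j\in J_0$.

**Theorem 6** *At a local weakly robust efficient solution $\bar x$, the conclusion of Theorem 4 holds with $J_0$ in place of $\{0\}$. That is,*

$$\sum_{j\in J_0\cup I(\bar x)}\ \sum_{i=1}^{k_j}\lambda_{ji}\xi_{ji}=0,$$

*with weights and limiting subgradients as described there. Under (LMFCQ), the weights of the objectives are not all zero.*

*Proof* Normalize so that $\psi_j(\bar x)=0$ for $j\in J_0$. Then $\bar x$ is a local minimizer of the maximum of all objectives and constraints. Theorem 2 gives $0\in\Lambda_k(\bar x)$ for this family. The last two paragraphs of the proof of Theorem 4 apply with $J_0$ in place of $\{0\}$. □

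## 7 Conclusion

The assumptions of [15] do not give a robust multiplier rule at the minimizer itself. They do give one along a common sequence of nearby points, even after $(A_4)$ is weakened to continuity of the increments. A function whose nearby worst-case sets are acyclic below $p$ contributes at most $\lceil(n+1)/(p+1)\rceil$ scenarios, and this bound is attained. For contractible worst-case sets, one scenario suffices without concavity, Clarke regularity or semicontinuity of the subdifferential. Under $(A_5)$ and (RCQ), the same bound holds at the point itself, and the rule characterizes B-stationarity.

## References

1. Bárány, I., Karasev, R.: Notes about the Carathéodory number. Discrete Comput. Geom. **48**, 783–792 (2012)
2. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robust Optimization. Princeton University Press, Princeton (2009)
3. Bernhard, P., Rapaport, A.: On a theorem of Danskin with an application to a theorem of von Neumann–Sion. Nonlinear Anal. **24**, 1163–1181 (1995)
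4. Chang, K.-C.: Variational methods for non-differentiable functionals and their applications to partial differential equations. J. Math. Anal. Appl. **80**, 102–129 (1981)
5. Chuong, T.D.: Optimality and duality for robust multiobjective optimization problems. Nonlinear Anal. **134**, 127–143 (2016)
6. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
7. Corvellec, J.-N., Degiovanni, M., Marzocchi, M.: Deformation properties for continuous functionals and critical point theory. Topol. Methods Nonlinear Anal. **1**, 151–171 (1993)
8. Danskin, J.M.: The theory of max-min, with applications. SIAM J. Appl. Math. **14**, 641–664 (1966)
9. Dobbins, M.G.: A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces. Invent. Math. **199**, 287–292 (2015)
10. Eilenberg, S., Montgomery, D.: Fixed point theorems for multi-valued transformations. Amer. J. Math. **68**, 214–222 (1946)
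11. Kashiwara, M., Schapira, P.: Sheaves on Manifolds. Springer, Berlin (1990)
12. Katzourakis, N.: Semi-differentiability of generalised $L^\infty$ envelopes with applications to supremal functionals. arXiv:2609.27918 (2026)
13. Lee, G.M., Son, P.T.: On nonsmooth optimality theorems for robust optimization problems. Bull. Korean Math. Soc. **51**, 287–301 (2014)
14. Mashkoorzadeh, F., Movahedian, N.: Optimization problems with difference of tangentially convex functions under uncertainty. arXiv:2602.17405 (2026)
15. Mashkoorzadeh, F., Movahedian, N., Nobakhtian, S.: Robustness in nonsmooth nonconvex optimization problems. Positivity **25**, 701–729 (2021)
16. Michael, E.: Continuous selections II. Ann. of Math. **64**, 562–580 (1956)
17. Milgrom, P., Segal, I.: Envelope theorems for arbitrary choice sets. Econometrica **70**, 583–601 (2002)
18. Mordukhovich, B.S., Nghia, T.T.A.: Subdifferentials of nonconvex supremum functions and their applications to semi-infinite and infinite programs with Lipschitzian data. SIAM J. Optim. **23**, 406–431 (2013)
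19. Oyama, D., Takenawa, T.: On the (non-)differentiability of the optimal value function when the optimal solution is unique. J. Math. Econom. **76**, 21–32 (2018)
20. Pérez-Aros, P.: Subdifferential formulae for the supremum of an arbitrary family of functions. SIAM J. Optim. **29**, 1714–1743 (2019)
21. Pshenichnyi, B.N.: Necessary Conditions for an Extremum. Marcel Dekker, New York (1971)
22. Spanier, E.H.: Algebraic Topology. McGraw-Hill, New York (1966)
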